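# BARRIER SMOOTHING VERSUS BLACK-BOX METHODS FOR NONSMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the dual set of a max-type convex function has a $\nu$-self-concordant barrier, then barrier smoothing reaches relative accuracy $\varepsilon$ with $\tilde O(\sqrt\nu/\varepsilon)$ smoothed gradients, in every dimension. We ask whether the smoothing is needed, or whether a small $\nu$ already makes the function easy for methods that see only values and subgradients. We construct instances with $\nu=O(\ln^5(1/\varepsilon))$ on which deterministic black-box methods need $\Omega(\varepsilon^{-2}/\ln^2(1/\varepsilon))$ queries. Conversely, a level method that never uses the barrier needs only $O(\varepsilon^{-2+1/(400\nu)})$ queries. Thus the classical $\varepsilon^{-2}$ bound can be beaten for every fixed $\nu$, and it returns, up to logarithms, at polylogarithmic $\nu$.

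*Index Terms*— Self-concordant barrier, smoothing, oracle complexity, level method.

## 1. INTRODUCTION

We study the problem

$$f^*:=\min_{x\in\mathcal X}\Big\{f(x):=\max_{y\in\mathcal Y}\ell_y(x)\Big\},\qquad \ell_y(x):=\langle Ax,y\rangle-G(y)+\langle c,x\rangle. \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is compact and convex with Euclidean diameter $D$, $\mathcal Y$ is compact and convex with nonempty interior, $G$ is affine, and $\|A^Ty+c\|_2\le M$ on $\mathcal Y$. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $f(x)-f^*\le\varepsilon MD$.

**Definition 1.1** ([4, 5]). *A convex $C^3$ function $b$ on $\operatorname{int}\mathcal Y$ is a $\nu$-self-concordant barrier ($\nu\ge1$) if it tends to $+\infty$ at $\partial\mathcal Y$ and its restriction $\varphi$ to every line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$ and $(\varphi')^2\le\nu\varphi''$.*

Tran-Dinh, Li and Cevher [1] replace the proximity function in Nesterov's smoothing [2] by such a barrier, and work with

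$$f_\sigma(x):=\max_{y\in\operatorname{int}\mathcal Y}\{\ell_y(x)-\sigma b(y)\}.$$

The fast gradient method applied to $f_\sigma$ finds an $\varepsilon$-solution in $O(\sqrt{\nu\ln(1/\varepsilon)}/\varepsilon)$ steps (see Section 4). A convex quadratic $G$, as in the first example of [1], can be moved into $\mathcal Y$ at the price of adding 2 to $\nu$. Some restriction on $G$ is needed for our question, since a ball $\mathcal Y$ with an arbitrary convex $G$ represents every Lipschitz convex function on $\mathcal X$.

The rate above uses two things: the structural assumption that $\nu$ is small, and access to $\nabla f_\sigma$. How much does the first achieve without the second?

A *black-box method* knows $\mathcal X$, $M$ and $\nu$, and may query the value and a subgradient of $f$ at any point. Let $\mathcal N(\nu,\varepsilon)$ be the least number of queries with which a deterministic method finds an $\varepsilon$-solution of every problem (1), in every dimension, whose set $\mathcal Y$ admits a $\nu$-self-concordant barrier.

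The subgradient method gives $\mathcal N=O(\varepsilon^{-2})$. The matching example of Nemirovski and Yudin [3] has a simplex as its dual set and requires $\nu=\Omega(\varepsilon^{-2})$, so here it yields only $\mathcal N=\Omega(\min\{\nu,\varepsilon^{-2}\})$. Euclidean residual norms yield $\Omega(1/\varepsilon)$ [6]. Neither bound excludes that a black-box method matches barrier smoothing.

Level methods [7] are known to exploit unknown Hölder smoothness [8] and unknown partitions into finitely many smooth pieces [9, 10]. These results involve smoothness constants that $\nu$ does not control: the Euclidean norm has $\nu=1$ and is not piecewise smooth in their sense. In a related model, Pokutta [11] shows that smoothness of a set does not accelerate methods based on linear minimization over it. We know of no earlier black-box bound for (1) that improves on those above in terms of $\nu$.

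**Our contributions:** We prove that, with absolute constants $c_0,C_0,\nu_0>0$ and for $\varepsilon\le1/33$,

$$c_0\min\Big\{\frac{e^{c_0\nu^{1/5}}}{\varepsilon},\ \frac1{\varepsilon^2\ln^2(1/\varepsilon)}\Big\}\ \le\ \mathcal N(\nu,\varepsilon)\ \le\ C_0\,\varepsilon^{-2+\frac1{400\nu}}. \tag{2}$$

The lower bound holds for $\nu\ge\nu_0$ and is the main result. It shows that giving up the smoothed gradient can cost a factor exponential in a power of $\nu$, and it separates the two oracles quadratically at polylogarithmic $\nu$. The upper bound holds for all $\nu\ge1$ and shows that such a separation is impossible at bounded $\nu$.

**Paper organization:** Section 2 proves the lower bound and Section 3 the upper bound. Section 4 compares both with barrier smoothing. We write $\lesssim$ for inequality up to an absolute constant.

## 2. A HARD INSTANCE WITH A SMALL BARRIER PARAMETER

We follow the usual scheme of a function that reveals one coordinate per query, combined with a resisting rotation [3, 12]. The work lies in finding a suitable dual set with a small barrier parameter. We use dyadic averages, as in the classical logarithmic bounds for triangular truncation [13].

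### 2.1. The dual set

Fix integers $T\ge L\ge1$ and let $N:=T2^L$. The *dyadic intervals* are the sets $\{(j-1)2^l+1,\dots,j2^l\}\subseteq\{1,\dots,N\}$ with $0\le l\le L$. List them as $I_1,\dots,I_H$ by increasing right endpoint, breaking ties by increasing length.

For $z\in\mathbb R^N$, let $\mu_I(z)$ be the mean of $z$ on $I$ and put $m_i(z):=\mu_{I_i}(z)^2$. We call the index $i$ a *payment* if $|I_i|=1$ and a *refund* otherwise.

We identify indices with intervals, and call a set $S$ of them *closed* if it contains all dyadic subintervals of its members. Let $q_S$ be the sum of $m_j$ over the payments in $S$, minus the sum over the refunds in $S$. Write $q_i:=q_{[1,i]}$.

If $I$ has halves $I^-,I^+$ and $d_I:=(\mu_{I^-}-\mu_{I^+})/2$, then $\mu_{I^-}^2+\mu_{I^+}^2-\mu_I^2=\mu_I^2+2d_I^2$. By induction, every closed $S$ satisfies

$$q_S=\sum_{I\text{ maximal in }S}\mu_I^2+2\sum_{I\in S,\ |I|>1}d_I^2\ \ge0. \tag{3}$$

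**Lemma 2.1.** *For $j\le i$, and with $z_{N+1}:=0$,*

$$m_j\le2Lq_i,\qquad\sum_{\text{refunds }k\le i}m_k\le2^Lq_i,\qquad\sum_{k=1}^N(z_{k+1}-z_k)^2\le4(L+1)q_H(z).$$

*Proof.* The mean $\mu_{I_j}$ is the mean over a maximal interval of $[1,i]$ plus at most $L$ terms $\pm d_I$. Cauchy–Schwarz and (3) give the first bound.

By (3), the refunds up to $i$ total at most the payments up to $i$. The latter equal $\sum_{I\text{ maximal}}|I|\mu_I^2+\sum_I|I|d_I^2\le2^Lq_i$.

Finally, the Haar expansion writes $z$ as a sum of $L+1$ piecewise constant vectors. One has the values $\mu_I$ with $|I|=2^L$, and for each $l\ge1$ one has the values $\pm d_I$ with $|I|=2^l$. The squared jumps of each vector sum to at most four times the sum of its squared values, counted once per piece. Cauchy–Schwarz over the $L+1$ vectors gives the last bound. □

The set $\{z:q_i(z)\le1\text{ for all }i\}$ would give a hard function, but its standard barrier has parameter $H\ge N$. We therefore regard $1-q_i$ as a budget, and cap each refund at a small fraction of the budget that remains. Put

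$$r:=2L,\qquad\eta:=\frac1{2L},\qquad\psi(\theta):=\theta(1+\theta^r)^{-1/r},\qquad w:=-\psi''.$$

For $\theta\ge0$ we have $\psi'=(1+\theta^r)^{-1-1/r}\in(0,1]$ and $w=(r+1)\theta^{r-1}(1+\theta^r)^{-2-1/r}$. Hence

$$0\le\psi\le\min\{1,\theta\},\quad\psi-\theta\psi'=\psi^{r+1},\quad\theta^2w\le(r+1)\psi^{r+1},\quad\theta|w'|\le(r+2)w. \tag{4}$$

Start from $s_0:=1$ and $\Omega_0:=\mathbb R^N$. On $\Omega_{i-1}$ define

$$s_i:=\begin{cases}s_{i-1}-m_i&\text{for a payment},\\ s_{i-1}+t_i\psi(\theta_i)&\text{for a refund},\end{cases}\qquad t_i:=\eta s_{i-1},\quad\theta_i:=\frac{m_i}{t_i}, \tag{5}$$

and let $\Omega_i:=\{z\in\Omega_{i-1}:s_i(z)>0\}$. These sets are open and contain $0$. Put $\Omega:=\Omega_H$, and let $\mathcal Y$ be its closure.

For $0\le i\le H$, split the indices $j>i$ into two sets. The set $R_i$ consists of those whose interval contains an interval of index at most $i$, and $P_i$ consists of the others. The set $P_i$ is closed. Each member of $R_i$ is a refund containing the right endpoint of $I_i$, so $|R_i|\le L$.

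**Lemma 2.2.**

*(a) On $\Omega$ we have $s_j\le2s_i$ whenever $i\le j$.*

*(b) The set $\Omega$ is convex and $q_H<1$ on it. The function $s_H$ is strongly concave and tends to $0$ at $\partial\Omega$. The set $\mathcal Y$ is compact and strictly convex.*

*(c) If $z\in\mathcal Y$, then $(z_1,\dots,z_k,0,\dots,0)\in\mathcal Y$ for every $k$.*

*(d) The vector $(\tau,\dots,\tau)$ lies in $\mathcal Y$ for $\tau:=(8(T+L))^{-1/2}$.*

*Proof.* (a) Refund $k$ adds at most $\min\{m_k,t_k\}$. By (3) and induction on $j$,

$$s_j-s_i\le-q_{P_i\cap[1,j]}+\sum_{k\in R_i,\,k\le j}\eta s_{k-1}\le2L\eta s_i=s_i.$$

(b) Put $e_i:=1-q_i-s_i$. A payment leaves it unchanged, and a refund adds $m_i-t_i\psi(m_i/t_i)$. The function $(t,m)\mapsto m-t\psi(m/t)$ is nonnegative, convex, nonincreasing in $t$ and nondecreasing in $m$. By induction, $e_i$ is nonnegative and convex, $s_i$ is concave, and $\Omega_i$ is convex. Since $q_H$ is positive definite, $\Omega$ is bounded and $s_H$ is strongly concave.

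Given $z\in\partial\Omega$, take the first $i$ with $z\notin\Omega_i$. Then $s_i\to0$ as we approach $z$ from $\Omega$, and so does $s_H$ by (a). Strong concavity now prevents the midpoint of two distinct points of $\mathcal Y$ from lying on the boundary.

(c) For $z\in\Omega$, truncation does not change the steps with right endpoint at most $k$. Later payments become zero and later refunds are nonnegative. Take closures.

(d) The set $[1,i]$ has at most $T+L$ maximal intervals, so $q_i\le1/8$ at this vector. As long as $s_{i-1}\ge1/2$, we have $\theta_i\le1/2$, and a refund adds at most $\tau^22^{-r}$ to $e_i$. There are fewer than $T2^L$ refunds, so $e_i\le1/8$. By induction, $s_i\ge3/4$ for all $i$. □

### 2.2. The barrier

**Lemma 2.3.** *There is an absolute constant $\nu_0$ such that $-\nu_0L^5\ln s_H$ is a $\nu_0L^5$-self-concordant barrier for $\mathcal Y$.*

*Proof.* Write $s:=s_H$ and $F:=-\ln s$. Fix $z\in\Omega$ and $h\ne0$, and let dots denote derivatives at $z$ in the direction $h$. Scale $h$ so that $\ddot F=\dot s^2/s^2-\ddot s/s=1$. Then $|\dot s|\le s$ and $0\le-\ddot s\le s$, whence $|\dot F|\le1$ and $|\dddot F|\le|\dddot s|/s+5$. It therefore suffices to prove

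$$|\dddot s|\lesssim L^{5/2}s. \tag{6}$$

*Step 1: differentiating the recursion.* For a refund, put $a_i:=\eta\psi(\theta_i)^{r+1}$, $\chi_i:=-\psi'(\theta_i)$, $w_i:=w(\theta_i)$ and $w_i':=w'(\theta_i)$. For a payment, put $\chi_i:=1$ and $a_i=w_i=w_i':=0$. Define the numbers

$$\lambda_i:=\prod_{j>i}(1+a_j)\ge1,\qquad W_i:=\lambda_it_iw_i\dot\theta_i^2\ge0.$$

Differentiate (5), using (4), $\dddot m_i=0$ and $t_i\ddot\theta_i=\ddot m_i-2\dot t_i\dot\theta_i-\theta_i\ddot t_i$. After multiplication by $\lambda_i$, we obtain

$$\begin{aligned}
\lambda_is_i-\lambda_{i-1}s_{i-1}&=-\lambda_i\chi_im_i,\\
\lambda_i\dot s_i-\lambda_{i-1}\dot s_{i-1}&=-\lambda_i\chi_i\dot m_i,\\
\lambda_i\ddot s_i-\lambda_{i-1}\ddot s_{i-1}&=-\lambda_i\chi_i\ddot m_i-W_i.
\end{aligned} \tag{7}$$

The corresponding identity for third derivatives telescopes to

$$\dddot s=\sum_{\text{refunds }i}\Big(3W_i\frac{\dot t_i}{t_i}+3\lambda_iw_i\theta_i\dot\theta_i\ddot t_i-3\lambda_iw_i\dot\theta_i\ddot m_i-\lambda_it_iw_i'\dot\theta_i^3\Big). \tag{8}$$

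*Step 2: what the Hessian controls.* Consider the quadratic forms $Q_S:=\sum_{j\in S}\lambda_j\chi_jm_j$, with coefficients frozen at $z$, and let $Q:=Q_{[1,H]}$. Set $\lambda_{H+1}:=0$. The $\lambda_j$ are nonincreasing and $\chi_j\ge-1$ for refunds. Summation by parts gives, for closed $S$,

$$Q_S\ge\sum_{k=1}^H(\lambda_k-\lambda_{k+1})\,q_{S\cap[1,k]}\ge0. \tag{9}$$

Since $\ddot m_i=2m_i(h)$, the last line of (7) gives $2Q(h)+\sum_iW_i=-\ddot s\le s$. Combining this with (9) and Lemma 2.1, we get

$$\sum_iW_i\le s,\qquad\lambda_jm_j(h)\le Ls,\qquad\sum_{\text{refunds }j}\lambda_jm_j(h)\le2^Ls. \tag{10}$$

*Step 3: the intermediate budgets.* Fix $i$. The forms $U:=Q_{[1,i]}$, $V:=Q_{P_i}$ and $Z:=-Q_{R_i}$ are positive semidefinite, and $Q=U+V-Z$. By (10), $Z(h)\le L^2s$, so $U(h)+V(h)\le2L^2s$.

From $\theta\psi'\le1$ and Lemma 2.2(a) we get $Z(z)\le\lambda_i\sum_{j\in R_i}t_j\le\lambda_is_i$. Summing the first two lines of (7) over the indices after $i$ gives

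$$s=\lambda_is_i-V(z)+Z(z),\qquad\dot s=\lambda_i\dot s_i-2V(z,h)+2Z(z,h).$$

The first identity shows that $V(z)\le2\lambda_is_i$. The second, with Cauchy–Schwarz, shows that $\lambda_i|\dot s_i|\le s+6L\sqrt{\lambda_is_is}$. We also have $s\le2\lambda_is_i$ and $-\lambda_i\ddot s_i=2U(h)+\sum_{j\le i}W_j$. Therefore

$$|\dot s_i|\le11Ls_i,\qquad\lambda_i|\ddot s_i|\le5L^2s. \tag{11}$$

*Step 4: the four terms of (8).* By (10) and (11), the first terms total at most $33Ls$ in absolute value.

Next, $\sum_ia_i/\lambda_i\le2\sum_i(1/\lambda_i-1/\lambda_{i-1})\le2$. By Cauchy–Schwarz, (4) and $t_i\ge\eta s/2$,

$$\sum_iw_i\theta_i|\dot\theta_i|\le\Big(\sum_iW_i\Big)^{1/2}\Big(\sum_i\frac{\theta_i^2w_i}{\lambda_it_i}\Big)^{1/2}\le\Big(\frac{2(r+1)}{\eta^2}\sum_i\frac{a_i}{\lambda_i}\Big)^{1/2}\lesssim L^{3/2}.$$

We have $\lambda_i|\ddot t_i|\le3Ls$ by (11), and $\lambda_i\ddot m_i\le2Ls$ by (10). So the second terms, and the third terms with $\theta_i\ge1/2$, total $O(L^{5/2}s)$.

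For the remaining terms, put $\xi_i:=\sqrt{m_i(h)/t_i}$. By (10) and (11),

$$\xi_i\le2L,\qquad|\dot\theta_i|\le2\sqrt{\theta_i}\,\xi_i+11L\theta_i. \tag{12}$$

If $\theta_i<1/2$, then $|\dot\theta_i|\lesssim L$ and $w_i+|w_i'|\lesssim L^24^{-L}$. By the last bound in (10), the third terms with $\theta_i<1/2$ total $O(L^32^{-L}s)=O(s)$.

If $|\dot\theta_i|\le22L\theta_i$, then (4) bounds the fourth term by $22L(r+2)W_i$. These terms total $O(L^2s)$. Otherwise (12) gives $11L\theta_i<2\sqrt{\theta_i}\,\xi_i$, so $\sqrt{\theta_i}<4/11$ and $|\dot\theta_i|\le2\xi_i$. The fourth term is then $O(L^34^{-L}\lambda_im_i(h))$, and these terms total $O(s)$ by (10). This proves (6). □

### 2.3. The lower bound

**Theorem 2.1.** *The lower bound in (2) holds for all $\nu\ge\nu_0$ and $\varepsilon\le1/33$.*

*Proof.* For $u\in\mathbb R^N$, with the convention $u_0:=N^{-1/2}$, let

$$g(u):=\max_{z\in\mathcal Y}\sum_{k=1}^Nz_k(u_{k-1}-u_k).$$

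This function has the form (1), and Lemmas 2.1 and 2.2(b) allow $M=2\sqrt{L+1}$. It is nonnegative and vanishes at the unit vector $N^{-1/2}(1,\dots,1)$.

Suppose that $u_k=\dots=u_N=0$ for some $1\le k\le N$. The coefficients $u_{j-1}-u_j$ then sum to $N^{-1/2}$, so $g(u)\ge\tau N^{-1/2}$ by Lemma 2.2(d). They also vanish for $j>k$. By Lemma 2.2(b, c), the maximizer is unique and supported on the first $k$ coordinates. Hence $g$ is differentiable at $u$, and $\nabla g(u)=(z_{j+1}-z_j)_j$ is supported on the first $k$ coordinates.

Let $\mathcal X$ be the unit ball of $\mathbb R^{2N}$. Consider a deterministic method with queries $x^1,\dots,x^{N-1}$ and output $x^N$. When $x^k$ is produced, choose a unit vector $v_k$ orthogonal to $x^1,\dots,x^k$ and to $v_1,\dots,v_{k-1}$. Put

$$f(x):=g(\langle v_1,x\rangle,\dots,\langle v_N,x\rangle).$$

By the previous paragraph, the answer at $x^k$ depends only on $v_1,\dots,v_k$, so the construction is consistent. Since $f^*=0$, $D=2$ and $T\ge L$,

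$$\frac{f(x^N)-f^*}{MD}\ge\frac1{4\sqrt{8N(T+L)(L+1)}}>\frac1{23\,T\sqrt{L2^L}}.$$

Now let $L$ be the largest integer with $\nu_0L^5\le\nu$ and $23\varepsilon L^{3/2}2^{L/2}\le1$. Take $T:=\lfloor1/(23\varepsilon\sqrt{L2^L})\rfloor\ge L$. Lemma 2.3 and the last display give

$$\mathcal N(\nu,\varepsilon)\ge T2^L\ge\frac{2^{L/2}}{46\,\varepsilon\sqrt L}.$$

If $L+1$ violates the first condition, then $L\gtrsim\nu^{1/5}$, which gives the first term in (2). If it violates the second, then $2^{L/2}\gtrsim1/(\varepsilon L^{3/2})$. Since $L\le2\log_2(1/\varepsilon)$, this gives the second term. □

**Remark 2.1.** The set $\mathcal Y$ is symmetric, so the hard function is a norm of an affine residual. The method may know $\mathcal Y$, its barrier and $f^*$. Only $A$ is hidden, and the proof does not rely on an adversarial choice of subgradient.

## 3. A BLACK-BOX OPTIMIZATION FRAMEWORK

Let $b$ be any $\nu$-self-concordant barrier for the set $\mathcal Y$ in (1). It will appear only in the analysis. Write $\|h\|_y:=\langle\nabla^2b(y)h,h\rangle^{1/2}$ and $\omega_*(t):=-t-\ln(1-t)$. We use the following facts from [4, Sections 4.1–4.2], valid for $y\in\operatorname{int}\mathcal Y$ and $y'\in\mathcal Y$.

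- **(B1)** If $\|h\|_y<1$, then $y+h\in\operatorname{int}\mathcal Y$ and $b(y+h)\le b(y)+\langle\nabla b(y),h\rangle+\omega_*(\|h\|_y)$.
- **(B2)** If $y+h\in\operatorname{int}\mathcal Y$, then $\langle\nabla b(y+h)-\nabla b(y),h\rangle\ge\|h\|_y^2/(1+\|h\|_y)$.
- **(B3)** $\langle\nabla b(y),y'-y\rangle\le\nu$. By integration, $b(y'+(y-y')/k)\le b(y)+\nu\ln k$ for $k\ge1$.

### 3.1. Multiplicative barrier smoothing

Put $\gamma:=1/(14\nu)$ and $\kappa:=1/(400\nu)$. For an affine function $p$ on $\mathcal Y$, define

$$\Psi(p):=\max_{y\in\operatorname{int}\mathcal Y}\ [p(y)]_+\,e^{-\gamma b(y)}.$$

The logarithm of the maximand resembles Karmarkar's potential [14]. We will iterate a two-term inequality for $\Psi$ over dyadic blocks. This idea comes from the estimates of Gurariĭ–Gurariĭ and James for basic sequences in uniformly convex spaces [15, 16].

**Lemma 3.1.** *Let $p,q$ be affine, and suppose that $q(y^*)\le0$ at some maximizer $y^*$ of $p$ over $\mathcal Y$. Then*

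$$\Psi\Big(\frac{p+q}2\Big)^{3/2}\le2^{-\kappa}\,\frac{\Psi(p)^{3/2}+\Psi(q)^{3/2}}2.$$

*Proof.* We may assume that $\Psi(p+q)>0$. Let $y_0$ attain it. After rescaling $p,q$ and shifting $b$, we have $b(y_0)=0$ and $P+Q=1$, where $P:=p(y_0)$ and $Q:=q(y_0)$. Stationarity gives

$$(p+q)(y)=1+\gamma\langle\nabla b(y_0),y-y_0\rangle.$$

We must show that $E:=\frac12[(2\Psi(p))^{3/2}+(2\Psi(q))^{3/2}]\ge2^\kappa$. Note that $\Psi(p)\ge[P]_+$ and $\Psi(q)\ge[Q]_+$.

*Case 1: $\min\{P,Q\}\le1/4$.* By convexity, $E\ge\frac12(1.5^{3/2}+0.5^{3/2})>1.09>2^\kappa$.

*Case 2: $P,Q>1/4$.* The affine function $e:=p/P-(p+q)$ vanishes at $y_0$. Since $p(y^*)\ge P$ and $q(y^*)\le0$,

$$e(y^*)\ge Q>\tfrac14,\qquad e(y^*)\ge-\gamma\langle\nabla b(y_0),y^*-y_0\rangle. \tag{13}$$

Write $y^*=y_0+Rv$ with $R>0$ and $\|v\|_{y_0}=1$. We claim that $e(y^*)\ge\gamma R/2$. Otherwise (13) gives $R>7\nu$ and $\varphi'(0)>-1/2$, where $\varphi(t):=b(y_0+tv)$. Then $\varphi'(3)>1/4$ by (B2), and $(R-3)/4\le\nu$ by (B3). This contradicts $R>7\nu$.

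Hence $e(y_0+v/3)\ge\gamma/6$. Put $a:=\gamma\langle\nabla b(y_0),v/3\rangle$, so that $|a+\gamma/6|\le\gamma\sqrt\nu/2$. Test $\Psi(p)$ at $y_0+v/3$. By (B1) and the bound $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\ln\frac{\Psi(p)}P\ge\ln\Big(1+a+\frac\gamma6\Big)-a-\gamma\omega_*(\tfrac13)\ge\gamma\Big(\frac16-\frac1{56}-\omega_*(\tfrac13)\Big)\ge\frac\gamma{14}.$$

Thus $\Psi(p)+\Psi(q)\ge1+\gamma/56$, and convexity gives $E\ge(1+\gamma/56)^{3/2}\ge2^\kappa$. □

### 3.2. The level method with dyadic averaging

Scale $f$ so that $MD=1$. The following procedure is a projection method with a fixed level [7], with additional cuts at dyadic averages.

---

**Algorithm 1** (*Dyadic level method*)

**Inputs:** A level $l$ and a tolerance $\Delta\in(0,1/3]$. Let $K$ be the least power of two with $K\ge1/\Delta$.

To *query* $x$ means the following. Obtain $f(x)$ and $g\in\partial f(x)$, and intersect $\mathcal C$ with $\{u:f(x)+\langle g,u-x\rangle\le l\}$. Terminate if $f(x)\le l+\Delta$ or $\mathcal C=\emptyset$.

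Set $\mathcal C:=\mathcal X$, take $u=\bar x\in\mathcal X$, and query $\bar x$. Repeat this *round*:

1. Set $\alpha:=\Delta/(2(f(\bar x)-l))$.
2. For $j=1,\dots,K$: replace $u$ by its Euclidean projection onto $\mathcal C$, set $u_j:=u$, and query $u_j$. Then, for every dyadic $I\subseteq\{1,\dots,K\}$ with right endpoint $j$, query
$$x_I:=\alpha\bar x+\frac{1-\alpha}{|I|}\sum_{i\in I}u_i.$$
3. Set $\bar x:=x_{\{1,\dots,K\}}$.

---

**Lemma 3.2.** *Algorithm 1 terminates after $O(\Delta^{-2+\kappa})$ queries. It either finds $x\in\mathcal X$ with $f(x)\le l+\Delta$ or certifies that $f^*>l$.*

*Proof.* All cuts are valid, so $\mathcal C=\emptyset$ implies $f^*>l$. Shift $f$ so that $l=0$, and suppose that $T\ge1$ rounds are completed without termination. All values queried so far exceed $\Delta$, and in particular $\alpha<1/2$.

The projection following $u_j$ moves by at least $f(u_j)/M$. It therefore decreases the squared distance to any point of the final set $\mathcal C$ by at least $f(u_j)^2/M^2$. Summing over all $KT$ iterates, with one extra projection after the last, gives

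$$\sum f(u_j)^2\le M^2D^2=1. \tag{14}$$

For $f(x)>0$, put $\beta(x):=\inf\{b(y):y\in\operatorname{int}\mathcal Y,\ \ell_y(x)\ge0\}$, which is finite. Applying (B3) with $y'$ a maximizer at $x$ shows that, for $k\ge1$,

$$f(x)-\ell_y(x)\le kf(x)\quad\Longrightarrow\quad\beta(x)\le b(y)+\nu\ln k. \tag{15}$$

Consider one round, which replaces $\bar x$ by $\bar x^+$. Put $p_I(y):=\ell_y(x_I)-\Delta/2$, so that $p_I=(p_{I^-}+p_{I^+})/2$ for the left and right halves of $I$. By Danskin's theorem, the cut obtained at $x_{I^-}$ is $\ell_{y^*}\le0$ for a maximizer $y^*$ of $p_{I^-}$. Every $u_j$ with $j\in I^+$ satisfies this cut. Hence

$$p_{I^+}(y^*)\le\alpha f(\bar x)-\Delta/2=0.$$

Lemma 3.1 thus applies at every node, and

$$\Psi(p_{\{1,\dots,K\}})^{3/2}\le K^{-1-\kappa}\sum_{j=1}^K\Psi(p_{\{j\}})^{3/2}. \tag{16}$$

At a leaf, $p_{\{j\}}(y)=(1-\alpha)\ell_y(u_j)-\alpha(f(\bar x)-\ell_y(\bar x))\le f(u_j)$. If $p_{\{j\}}(y)>0$, then $f(\bar x)-\ell_y(\bar x)\le k_jf(\bar x)$, where $k_j:=2f(u_j)/\Delta\ge1$. By (15) and $1+\gamma\nu\le4/3$,

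$$\Psi(p_{\{j\}})\le\tfrac\Delta2\,k_j^{4/3}e^{-\gamma\beta(\bar x)}.$$

At the root, take any interior $y$ with $\ell_y(\bar x^+)\ge0$ and a maximizer $y'$ at $\bar x^+$. The function $p_{\{1,\dots,K\}}$ is at least $\Delta/4$ at $y'+(y-y')/4$. By (B3) and $4^{-1/14}>4/5$,

$$\Psi(p_{\{1,\dots,K\}})\ge\tfrac\Delta5\,e^{-\gamma\beta(\bar x^+)}.$$

Substituting both estimates into (16) gives

$$\exp\big(-\tfrac32\gamma(\beta(\bar x^+)-\beta(\bar x))\big)\le16K^{-1-\kappa}\Delta^{-2}\sum_{j=1}^Kf(u_j)^2. \tag{17}$$

Each $\ell_y$ varies by at most $1$ on $\mathcal X$. By (15), $\beta(\bar x)$ therefore grows by at most $\nu\ln(1+1/\Delta)$ from the first anchor $\bar x$ to the last. Take the geometric mean of (17) over the rounds, and use the arithmetic–geometric mean inequality with (14). We obtain

$$(1+1/\Delta)^{-3/(28T)}\le16K^{-1-\kappa}\Delta^{-2}/T.$$

So either $T<\ln(1+1/\Delta)$ or $KT\le18\Delta^{-2+\kappa}$. Each round uses fewer than $3K<6/\Delta$ queries, and the claim follows. □

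**Theorem 3.1.** *A single deterministic black-box method, which does not use $\nu$, finds an $\varepsilon$-solution of (1) with at most $C_0\varepsilon^{-2+1/(400\nu)}$ queries for every $\varepsilon\in(0,1)$.*

*Proof.* Maintain an interval that contains $f^*$ and the value of a known feasible point. Start from $[f(x^0)-1,f(x^0)]$ with any $x^0\in\mathcal X$. If the interval is $[a,a+3\Delta]$, run Algorithm 1 with $l=a+\Delta$. Either outcome shortens the interval by the factor $2/3$. Stop when its length is at most $\varepsilon$. The bounds of Lemma 3.2 form a geometric series with sum $O(\varepsilon^{-2+\kappa})$. □

## 4. BARRIER SMOOTHING VS. BLACK-BOX METHODS

For completeness, we derive the smoothing bound quoted in Section 1, which is a routine combination of [1] and [2]. We have $\nabla^2f_\sigma(x)=\sigma^{-1}A^T\nabla^2b(y)^{-1}A$ at the maximizer $y$. By (B1), $\|A^Th\|_2\le M$ whenever $\|h\|_y\le1$. Hence $\nabla f_\sigma$ is $M^2/\sigma$-Lipschitz.

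Let $x^*$ solve (1), let $y$ attain $f_\sigma(x^*)$, and let $y'$ attain $f(x)$ for a given $x\in\mathcal X$. Testing $f_\sigma(x)$ at $(1-\varepsilon)y'+\varepsilon y$ and using (B3) gives

$$(1-\varepsilon)(f(x)-f^*)\le f_\sigma(x)-f_\sigma(x^*)+\varepsilon MD+\sigma\nu\ln(1/\varepsilon).$$

With $\sigma:=\varepsilon MD/(\nu\ln(1/\varepsilon))$, the fast gradient method [2] therefore finds an $O(\varepsilon)$-solution in $O(\sqrt{\nu\ln(1/\varepsilon)}/\varepsilon)$ steps.

**Table 1:** Numbers of oracle calls as $\varepsilon\to0$. Here $C$ is a large absolute constant.

| | Barrier smoothing | Black box, lower bound | Black box, upper bound |
|---|---|---|---|
| Fixed $\nu\ge\nu_0$ | $O(\sqrt{\nu\ln(1/\varepsilon)}/\varepsilon)$ | $\Omega(e^{c_0\nu^{1/5}}/\varepsilon)$ | $O(\varepsilon^{-2+1/(400\nu)})$ |
| $\nu=C\ln^5(1/\varepsilon)$ | $O(\varepsilon^{-1}\ln^3(1/\varepsilon))$ | $\Omega(\varepsilon^{-2}\ln^{-2}(1/\varepsilon))$ | $O(\varepsilon^{-2})$ |

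Each of the two theorems limits how far the other can be improved.

By Theorem 3.1, a lower bound of the form $\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$ requires $\nu=\Omega(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$. So the barrier parameter in the second row is optimal up to the power of the logarithm.

Conversely, suppose that $\mathcal N(\nu,\varepsilon)\le\operatorname{poly}(\nu)\,\varepsilon^{-2+\delta(\nu)}$ for all $\nu$ and $\varepsilon$. Taking $\ln(1/\varepsilon)=c_0\nu^{1/5}$ in Theorem 2.1 gives $\delta(\nu)=O(\nu^{-1/5}\ln\nu)$. So among bounds with a polynomial prefactor, the gain $1/(400\nu)$ is optimal up to the power of $\nu$.

## 5. CONCLUSIONS

A small barrier parameter helps even a method that never evaluates the barrier, but only by an inverse polynomial in $\nu$ in the exponent, if the prefactor is to stay polynomial. In the worst case, the $\tilde O(\sqrt\nu/\varepsilon)$ rate of barrier smoothing cannot be recovered deterministically from values and subgradients.

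Three questions remain. The threshold at which black-box complexity returns to $\tilde\Theta(\varepsilon^{-2})$ is located only between roughly the first and the fifth power of $\ln(1/\varepsilon)$. For fixed $\nu$, the exponent of $1/\varepsilon$ is located only between $1$ and $2-1/(400\nu)$. Finally, our lower bound does not cover randomized methods.
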